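# A polynomial-time approximation scheme for static joint chance-constrained lot-sizing with log-concave demand

Claude

*Autonomous unpublished manuscript*

**Abstract** In static joint chance-constrained lot-sizing, a production plan is fixed in advance and must meet all demands on time with probability at least $1-\varepsilon$. We give a randomized polynomial-time approximation scheme for the uncapacitated problem when $\varepsilon\le 1/2$ and the nonnegative demand vector has a log-concave distribution. The algorithm uses only sampled scenarios. With probability at least $9/10$, its plan satisfies the chance constraint for the true distribution, with no relaxation, and costs at most $1+\delta$ times the optimum. Any number of items may share the constraint, demands may be correlated across periods and items, and no Wagner-Whitin condition is needed. Item capacities can be included if they vary within a polynomial range and may be exceeded by a factor $1+\delta$. We also show that, with $T$ periods, approximation within $1+c/\log T$ is NP-hard for truncated normal demand. Approximation within some constant factor is NP-hard if only the distribution function of cumulative demand is assumed log-concave.

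**Mathematics Subject Classification** 90C11 · 90C15 · 90B30 · 68W25

## 1 Introduction

A lot-sizing problem asks when and how much to produce so as to meet demand at minimum setup, production and holding cost. With known demands and no capacities, it is a shortest path problem [6, 21]. In the static stochastic lot-sizing problem (SLS), the whole plan is chosen before any demand is seen. A joint chance constraint limits to $\varepsilon$ the probability of a shortage anywhere in the horizon.

Prékopa [17] showed that such a constraint defines a convex set when the random vector has a log-concave distribution. SLS is then a convex program if there are no setup costs, just as it is a shortest path problem if there is no uncertainty. The two arguments do not combine directly. Setup costs destroy convexity, and the chance constraint links periods that a dynamic program would need to treat separately.

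The chance-constrained lot-sizing model goes back to Beraldi and Ruszczyński [2]. Most later work uses finitely many scenarios and strengthens the resulting mixed-integer program [8, 10, 13]. Our starting point is the paper of Zhang, Gao and Luedtke [22]. They derive valid inequalities and a shortest path formulation that is valid under a modified Wagner-Whitin condition. They observe that its relaxation is very tight, and they propose weaker cost assumptions and approximate extended formulations as topics for further work.

These methods do not give polynomial-time guarantees. Sampling transfers solutions from scenarios to the true distribution [12], but scenario problems with a joint chance constraint are NP-hard in general [13]. Conservative approximations [7, 15] aim at feasible plans and do not guarantee a cost arbitrarily close to the optimum. Swamy [18] obtains guarantees for other chance-constrained problems by allowing the risk to exceed $\varepsilon$. Approximation schemes such as those of Li and Yuan [9] concern sums of independent variables. We know of no published approximation scheme for SLS that keeps the service level, even for correlated normal demand.

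We give such a scheme for every log-concave distribution of nonnegative demands and every $\varepsilon\le1/2$ (Theorem 2). For $N$ items and $T$ periods, it draws polynomially many scenarios and performs $(NT/\varepsilon)^{O_\delta(1)}$ arithmetic operations. The exponent is very large, so this is a complexity result and not a practical method. Two hardness results limit what can be improved (Theorem 3). Under standard complexity assumptions, a doubly exponential dependence on $1/\delta$ is unavoidable, and log-concavity cannot be replaced by convexity of the chance constraint.

The proof has two parts. First, a shortest path relaxation can be rounded at almost no extra cost, but rounding multiplies the risk by a large constant. Second, after a small increase in safety stock, nearly all the remaining risk of a plan is detected by one inequality in a bounded number of cumulative demands (Theorem 1). The algorithm enumerates that inequality and applies rounding only to the small undetected risk. The second part follows the idea of approximating a maximum by boundedly many of its terms. For Gaussian vectors this is due to De, Nadimpalli, O'Donnell and Servedio [4], with optimal bounds by Nadimpalli [14]. We prove the log-concave statement that we need.

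Section 2 gives the model, the relaxation and its rounding. Section 3 studies the chance constraint, and Sect. 4 presents the scheme. Section 5 adds capacities, Sect. 6 proves the hardness results, and Sect. 7 concludes.

**Notation.** For integers $a\le b$, an index range $[a,b]$ means $\{a,\dots,b\}$. We write $u^+=\max\{u,0\}$ and $u^-=(-u)^+$. Vector inequalities are componentwise, and logarithms are natural.

## 2 Formulations

### 2.1 SLS formulation

There are $N$ items and $T$ periods. We call a pair $i=(j,t)$ a *row* and put $n=NT$. Let $\xi_{jt}\ge0$ be the demand for item $j$ in period $t$, and let $D_{jt}=\sum_{u\le t}\xi_{ju}$.

A *plan* is a vector $X$ of cumulative production levels, with $0=X_{j0}\le X_{j1}\le\dots\le X_{jT}$. Its production quantities are $x_{jt}=X_{jt}-X_{j,t-1}$. It *covers* a realization $D$ if $D\le X$. The expected inventory in row $i$ at level $a$ is $I_i(a)=\mathbb E(a-D_i)^+$. Given nonnegative production, setup and holding costs $\alpha,\beta,h$, SLS is the following problem over plans:

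$$\min\quad c(X)=\sum_i\big(\alpha_ix_i+\beta_i\mathbf 1\{x_i>0\}+h_iI_i(X_i)\big)\tag{1}$$

$$\text{s.t.}\quad R(X)=\mathbb P(D\not\le X)\le\varepsilon .\tag{2}$$

For $N=1$ these are the objective and constraint of [22]. We write OPT for the infimum and assume throughout that $0<\varepsilon\le1/2$.

**Assumption 1** The distribution of $\xi$ is log-concave. That is, for compact sets $A,B$ and $0<\lambda<1$,
$$\mathbb P(\xi\in(1-\lambda)A+\lambda B)\ge\mathbb P(\xi\in A)^{1-\lambda}\,\mathbb P(\xi\in B)^{\lambda}.$$

Examples are multivariate normal distributions conditioned on the nonnegative orthant, uniform distributions on polytopes in that orthant, and nonnegative linear combinations of independent exponential variables. Nondegenerate discrete distributions do not satisfy the assumption. Here scenarios are the means by which the algorithm observes the distribution.

We use three standard facts.

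**(F1)** Affine images and products of log-concave distributions are log-concave [17]. If $Y$ is log-concave and $G$ is a concave function, then $s\mapsto\mathbb P(G(Y)\ge s)$ is log-concave, directly from the definition.

**(F2)** A real log-concave variable $Y$ with standard deviation $\sigma>0$ has density at most $1/\sigma$, and $\mathbb P(|Y-\mathbb EY|>s\sigma)\le e^{1-s}$ [11, Sect. 5].

**(F3)** Let $v\ge0$ be a random variable that is not almost surely zero, and suppose $s\mapsto\mathbb P(v\ge s)$ is log-concave for $s>0$. Then $\lambda\mapsto\log\big(\mathbb Ev^\lambda/\Gamma(\lambda+1)\big)$ is concave for $\lambda>0$ [1, 3]. Consequently,
$$\frac{d^2}{d\lambda^2}\log\mathbb Ev^\lambda\le\sum_{k\ge1}\frac1{(\lambda+k)^2}\le\frac1\lambda .\tag{3}$$

Let $\sigma_i$ be the standard deviation of $D_i$. A feasible plan has $\mathbb P(D_i\le X_i)\ge1/2$. By (F2), $\mathbb P(D_i\le X_i-s)\ge1/2-s/\sigma_i$ when $\sigma_i>0$. Integrating over $0\le s\le\sigma_i/2$ gives
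$$I_i(X_i)\ge\sigma_i/8\qquad\text{for every feasible }X.\tag{4}$$

### 2.2 Adding safety stock

For a nonnegative sequence $U$ with $U_0=0$, define $U^\downarrow_t=\min_{u\ge t}U_u$. This sequence starts at zero, is nondecreasing, and lies above every nondecreasing sequence that lies below $U$. Since $U^\downarrow_{t-1}=\min\{U_{t-1},U^\downarrow_t\}$, we have
$$U^\downarrow_t\le U_t,\qquad U^\downarrow_t-U^\downarrow_{t-1}\le(U_t-U_{t-1})^+ .\tag{5}$$

**Lemma 1** *Let $X$ be a plan, let $r_i=I_i(X_i)$, and let $s\ge0$. There is a plan $X'$ with $x'\le(1+s)x$ and $c(X')\le(1+s)c(X)$ that covers every realization satisfying $D\le X+sr$.*

*Proof* Fix an item. Put $r_0=0$, $U=X+sr$ and $X'=U^\downarrow$. Cumulative demand is nondecreasing, so $D\le U$ implies $D\le X'$. For the same reason $r_t\le r_{t-1}+x_t$. Hence (5) gives $x'_t\le(1+s)x_t$, and no setup is added. Finally, $I_t$ is nondecreasing and 1-Lipschitz, so $I_t(X'_t)\le(1+s)r_t$. □

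### 2.3 A shortest path formulation and its rounding

Let $D^\omega$, $\omega\in\Omega=[1,m]$, be cumulative demand scenarios. Let $\hat c$ be the cost (1) with $I_i$ replaced by $\hat I_i(a)=\frac1m\sum_\omega(a-D_i^\omega)^+$. The *levels* of item $j$ are
$$L_j=\{0\}\cup\{D^\omega_{jt}:\omega\in\Omega,\ t\in[1,T]\}.$$

**Lemma 2** *For every plan $X$ there is a plan $X'$ with $X'_{jt}\in L_j$ for all $j,t$ and $\hat c(X')\le\hat c(X)$ that covers every scenario covered by $X$.*

*Proof* First cap $X_{jt}$ at $\max L_j$. This increases no cost and loses no scenario. Draw a single uniform $u\in(0,1)$. Round a value $a$ between consecutive levels $\ell<\ell'$ up if $(a-\ell)/(\ell'-\ell)>u$, and down otherwise.

The rounding map is nondecreasing and fixes $L_j$. It therefore gives a plan, adds no setup, and loses no scenario. It preserves means, and $\hat I_{jt}$ is affine between consecutive levels, so the expected production and holding costs are unchanged. Some value of $u$ gives the claim. □

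For item $j$, form a network with source $(0,0)$ and nodes $(t,\ell)$ for $t\in[1,T]$ and $\ell\in L_j$. For $\ell\le\ell'$, the arc from $(t-1,\ell)$ to $(t,\ell')$ has cost
$$\alpha_{jt}(\ell'-\ell)+\beta_{jt}\mathbf 1\{\ell'>\ell\}+h_{jt}\hat I_{jt}(\ell').$$
For a flow $\phi_j$, let $\phi_j(t,\ell)$ be the amount entering node $(t,\ell)$. Given $S\subseteq\Omega$ and $b\ge0$, define LP$(S,b)$ as
$$\begin{aligned}
\min\quad&\text{the total cost of }\phi_1,\dots,\phi_N\\
\text{s.t.}\quad&\phi_j\text{ is a unit flow from the source to layer }T,&&j\in[1,N],\\
&\sum_{\ell<D^\omega_{jt}}\phi_j(t,\ell)\le z_\omega,&&\omega\in S,\ j\in[1,N],\ t\in[1,T],\\
&\sum_{\omega\in S}z_\omega\le b,\qquad z\ge0 .
\end{aligned}$$

As in [22], paths describe production and the variables $z_\omega$ record uncovered scenarios. By Lemma 2, the optimal value is at most $\hat c(X)$ for every plan $X$ that misses at most $b$ scenarios of $S$.

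We round $z$ at a threshold, a standard device for chance constraints (see, e.g., [18]). The next lemma bounds the cost of doing so.

**Lemma 3** *Let $(\phi,z)$ be feasible for LP$(S,b)$ with cost $V$, and let $\tau\in(0,1)$ be rational. One shortest path computation per item finds a plan $X$ with $\hat c(X)\le V/(1-\tau)$ that covers every $\omega\in S$ with $z_\omega\le\tau$. This plan misses at most $b/\tau$ scenarios of $S$.*

*Proof* Fix an item. Let $d_t$ be the largest $D^\omega_t$ over $\omega\in S$ with $z_\omega\le\tau$, or zero if there is none. The sequence $d$ is nondecreasing. We compute a shortest path through the nodes with $\ell\ge d_t$, and must bound its cost.

In each period, at most $\tau$ units of flow use levels below $d_t$. The unit flows with this property form a rational polytope. Without increasing its cost, we may thus take the flow to be the average of $M$ paths $X^1,\dots,X^M$, with $\tau M$ an integer. Let $H_t$ index the $(1-\tau)M$ highest paths in period $t$, with ties broken arbitrarily. Then $X^k_t\ge d_t$ for $k\in H_t$.

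Construct bijections $k_t:[1,(1-\tau)M]\to H_t$ backwards, starting from any $k_T$. If $k_t(e)\in H_{t-1}$, set $k_{t-1}(e)=k_t(e)$. Assign the remaining members of $H_{t-1}$ arbitrarily. In both cases,
$$X^{k_{t-1}(e)}_{t-1}\ge X^{k_t(e)}_{t-1}.$$
For fixed $e$, the sequence $U_t=X^{k_t(e)}_t$, with $U_0=0$, therefore satisfies $U\ge d$ and $U_t-U_{t-1}\le x^{k_t(e)}_t$. By (5), $U^\downarrow$ is a path above $d$ whose level and production in period $t$ are at most those of path $k_t(e)$. The same is then true of its cost in period $t$.

Summing over $e$ and $t$ shows that the $(1-\tau)M$ new paths together cost no more than the $M$ old ones. The cheapest gives the cost bound. The last claim follows from $\sum z_\omega\le b$. □

## 3 The joint chance constraint under log-concave demand

Lemma 3 is useful when $b$ is much smaller than $\varepsilon m$. We must therefore identify in advance almost all the scenarios that a good plan gives up. The following sets will do this.

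**Definition 1** A *$(K,q)$-test* is a set of the form
$$\mathcal C=\Big\{d\in\mathbb R^n:\ \sum_{i\in J}w_i\big[(d_i-b_i)^+\big]^q\le1\Big\},$$
where $|J|\le K$, $w_i>0$ and $b_i\in\mathbb R$. The choice $J=\emptyset$ gives $\mathcal C=\mathbb R^n$.

### 3.1 Approximating the largest shortage

Write $f(y)=\max_iy_i$. In this subsection, $Y$ is a log-concave vector of any dimension $n$ such that
$$\mathbb P(f(Y)\le0)\ge1/2,\qquad\mathbb EY_i^-\le2\quad\text{for all }i.\tag{6}$$
For $0<\tau\le1$ and $0<\eta\le1/8$, put
$$q=q(\tau,\eta)=\big\lceil(640/\tau)^2\log(4/\eta)\big\rceil,\qquad K(\tau,\eta)=\big\lceil64\cdot2^q/\eta\big\rceil .$$

For $a\in\mathbb R^n$ and $s>1$, define a smoothed maximum $F(y)=F_{a,s}(y)$ by
$$\sum_ie^{a_i}v_i^s=1,\qquad v_i=(y_i+20-F(y))^+ .\tag{7}$$
The sum is strictly decreasing in $F$ while it is positive, so the solution is unique. By the implicit function theorem, $F$ is continuously differentiable in $(y,a,s)$. It is convex in $y$, because its epigraph is the convex set on which the sum is at most one.

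The functions $p_i=e^{a_i}v_i^s$ sum to one. Put
$$v=\max_iv_i=20+f-F>0 .$$
Expectations below are taken at $y=Y$.

For very large $s$, it is easy to make $F$ close to $f$. We lower $s$ to the dimension-free value $q$, adjusting $a$ so that $F$ moves little. Interpolation through smoothed maxima is familiar for Gaussian processes. The powers in (7) are chosen so that (F3) applies.

**Lemma 4** *Under (6), there is $a\in\mathbb R^n$ such that the following inequalities hold for $s=q$:*
$$\mathbb P(|f-F|\le\tau/2)\ge1-\eta/2,\tag{8}$$
$$\mathbb Ev_i^s\ge11^s/8\quad\text{for all }i.\tag{9}$$

*Proof* For any $(a,s)$, (8) implies (9). Indeed, by (6) and Markov's inequality, the event $\{f\le0,\ Y_i\ge-8,\ |f-F|\le\tau/2\}$ has probability at least $1/2-1/4-1/16\ge1/8$. On this event $v_i\ge11$.

Choose $s_1>q$ with $(\log n)/s_1\le\tau/160$, and set $a_i(s_1)=-s_1\log20$. Then (7) gives $1/n\le(v/20)^{s_1}\le1$, so
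$$|\log(v/20)|\le\tau/160\qquad\text{at }s=s_1.\tag{10}$$
We will use that $|\log(v/20)|\le\tau/80$ implies $|f-F|=|v-20|\le\tau/2$. In particular, (8) and (9) hold at $s_1$.

Now decrease $s$ along the differential equation
$$a_i'(s)=-\frac{\mathbb E[v_i^s\log v_i]}{\mathbb Ev_i^s},\tag{11}$$
where $v_i^s\log v_i=0$ if $v_i=0$. Since $v_i\le e^{-a_i/s}$, bounded convergence shows that the right-hand side is continuous on the open set where all denominators are positive. Peano's theorem gives a local solution. We show that (8) holds along any solution while $s\ge q$, and then that a solution reaches $q$.

*The change in $F$.* For $v_i>0$, let $u_i=\log v_i+a_i'(s)$. Sums in this step run over these indices. Differentiating (7) at fixed $y$ gives
$$\sum_ip_iu_i=s\,\frac{dF}{ds}\sum_i\frac{p_i}{v_i}.$$
We have $\sum_ip_i/v_i\ge1/v$ and $dv/ds=-dF/ds$. Thus
$$\Big|\frac d{ds}\log v\Big|\le\frac{A_s}s,\qquad A_s=\sum_ip_i|u_i| .\tag{12}$$

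Fix $s$. Since $y_i+20-F(y)$ is concave, (F1) and (F3) apply to $v_i$. Let $\Lambda_i(\lambda)=\log\mathbb Ev_i^\lambda$. Equation (11) says that $a_i'=-\Lambda_i'(s)$, and (3) gives $\Lambda_i''(\lambda)\le2/s$ for $\lambda\ge s/2$. Hence, for $0\le\lambda\le s/2$,
$$\log\frac{\mathbb E[p_ie^{\pm\lambda u_i}]}{\mathbb Ep_i}=\Lambda_i(s\pm\lambda)-\Lambda_i(s)\mp\lambda\Lambda_i'(s)\le\frac{\lambda^2}s .$$
Jensen's inequality and $\sum_ip_i=1$ now give
$$\mathbb Ee^{\lambda A_s}\le\sum_i\mathbb E[p_ie^{\lambda|u_i|}]\le2e^{\lambda^2/s}.\tag{13}$$

*The accumulated change.* Suppose the solution exists for $s_0\le s\le s_1$, where $s_0\ge q$. Set $A_s=0$ for other $s$, and let $W=\int_q^\infty A_s\,ds/s$. The function $\mu(s)=\sqrt q/(2s^{3/2})$ is a probability density on $s\ge q$, and
$$\lambda W=\int_q^\infty\lambda_sA_s\,\mu(s)\,ds,\qquad\lambda_s=2\lambda\sqrt{s/q}.$$
If $0\le\lambda\le q/4$, then $\lambda_s\le s/2$. Jensen's inequality and (13) give $\mathbb Ee^{\lambda W}\le2e^{4\lambda^2/q}$. Taking $\lambda=q\tau/1280$, we obtain
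$$\mathbb P(W>\tau/160)\le2\exp\big(-q(\tau/640)^2\big)\le\eta/2 .$$
Together with (10) and (12), this proves (8), and hence (9), at $s_0$.

*Continuation.* Suppose the solution exists for $s_0<s\le s_1$, where $s_0\ge q$. By (9), $\mathbb Ev_i^s\ge1$. Since $e^{a_i}\mathbb Ev_i^s\le1$, we have $a_i\le0$. Jensen's inequality gives $\mathbb E[v_i^s\log v_i^s]\ge0$, so $a_i'\le0$. Thus $a(s)$ has a finite limit as $s\downarrow s_0$. The denominators in (11) are at least one at this limit, so the solution extends to $s_0$ and beyond. A maximal solution therefore reaches $q$. □

With a bounded exponent, the sum in (7) can be estimated from boundedly many terms.

**Proposition 1** *Under (6), there are a set $J$ with $1\le|J|\le K(\tau,\eta)$ and weights $w_i>0$ such that the function $G(y)=\sum_{i\in J}w_i[(y_i+20-\tau)^+]^q$ has the following property. With probability at least $1-\eta$, all three statements hold:*

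*(a) if $f(Y)\le0$, then $G(Y)\le1$;*

*(b) if $f(Y)>2\tau$, then $G(Y)>1$;*

*(c) $f(Y)\le21+\max_{i\in J}Y_i$.*

*Proof* Take $F$ from Lemma 4. Let $\pi_i=\mathbb Ep_i$ and $K=K(\tau,\eta)$. If $|f(y)-F(y)|\le\tau/2$, then $v_i\le21$, and (9) gives
$$p_i(y)/\pi_i=v_i^q/\mathbb Ev_i^q\le8\cdot2^q .$$

Draw $i_1,\dots,i_K$ independently from the probability vector $\pi$. Define $J$ and $w$ by
$$Q(y)=\frac1K\sum_{k=1}^K\frac{p_{i_k}(y)}{\pi_{i_k}}=\sum_{i\in J}w_iv_i^q .$$
For each $y$ as above, $Q(y)$ has mean one and variance at most $8\cdot2^q/K$. By Chebyshev's inequality, $|Q(y)-1|>1/2$ has probability at most $\eta/2$. We can therefore fix the indices so that, with probability at least $1-\eta$ over $Y$,
$$|f-F|\le\tau/2\qquad\text{and}\qquad1/2\le Q\le3/2 .$$

Work on this event, and note that $q\tau>42$. If $f\le0$, then $F\le\tau/2$, so
$$(Y_i+20-\tau)^+\le(v_i-\tau/2)^+\le(1-\tau/42)v_i.$$
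Hence $G\le\frac32(1-\tau/42)^q<1$.

If $f>2\tau$, then $F>3\tau/2$, so $(Y_i+20-\tau)^+\ge(1+\tau/42)v_i$. Hence $G\ge\frac12(1+\tau/42)^q>1$.

Finally, $Q>0$ implies $v_i>0$ for some $i\in J$. For this index $F<Y_i+20$, which gives (c). □

### 3.2 A test for every feasible plan

Two more properties are needed. The test must leave some of the risk allowance unused, and its size must remain bounded as $\varepsilon\to0$.

**Theorem 1** *Suppose Assumption 1 holds, and let $0<\tau\le1$ and $0<\varepsilon\le1/2$. There are positive integers $q,K$ and a number $0<\gamma\le\varepsilon$, computable from $\tau$ and $\varepsilon$ alone, with*
$$q+\log K=O\big(\tau^{-4}\log(2/\tau)\big),\qquad\frac1\gamma=O\Big(\frac{\log(1/\varepsilon)}{\tau\varepsilon}\Big),$$
*such that the following holds. For every feasible plan $X$, with $r_i=I_i(X_i)$, there is a $(K,q)$-test $\mathcal C$ satisfying*
$$\mathbb P(D\notin\mathcal C)\le\varepsilon-\gamma,\qquad\mathbb P(D\in\mathcal C,\ D\not\le X+3\tau r)\le\tau\gamma/8 .\tag{14}$$

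*Proof* If $r_i=0$, then $D_i$ is constant by (4), and row $i$ is almost surely covered. Discard these rows. If none remain, take $\mathcal C=\mathbb R^n$ with the parameters defined below.

Otherwise put $Y_i=(D_i-X_i)/r_i$. This vector is log-concave, with $\mathbb EY_i^-=1$ and $\mathbb P(f(Y)>0)\le\varepsilon$. Almost surely, $D\le X+sr$ is equivalent to $f(Y)\le s$. Let $\eta_0=\tau/512$ and $K_0=K(\tau,\eta_0)$.

*Case 1: $\varepsilon\le1/(8K_0)$.* Concatenate $k=\lfloor1/(2\varepsilon)\rfloor$ independent copies of $Y$. Note that $k\ge1/(4\varepsilon)\ge2K_0$. The resulting vector is log-concave and satisfies (6) by the union bound. Apply Proposition 1 to it with parameters $(\tau,\eta_0)$.

The event $E=\{G\le1\}$ depends on at most $K_0$ copies, and (a) gives $\mathbb P(E)\ge1/2-\eta_0\ge1/4$. Let $E'$ be the event that one of the other copies has a coordinate above $2\tau$. The two events are independent, and (b) gives $\mathbb P(E\cap E')\le\eta_0$. There are at least $k/2$ other copies. With $\rho=\mathbb P(f(Y)>2\tau)$, we obtain
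$$1-e^{-\rho k/2}\le\mathbb P(E')\le4\eta_0 .$$
Hence $\rho\le16\eta_0/k\le\tau\varepsilon/8$. Thus (14) holds with $\mathcal C=\mathbb R^n$, $\gamma=\varepsilon$ and $q=K=1$.

*Case 2: $\varepsilon>1/(8K_0)$.* We first bound the upper tail of $f(Y)$. By (4), each $Y_i$ has standard deviation at most 8. It has a nonpositive median, so its mean is at most 8. By (F2), $\mathbb P(Y_i>8+8s)\le e^{1-s}$ for $s\ge0$.

Let $K_1=K(1,\varepsilon/4)$ and
$$\bar s=37+8\log(4K_1/\varepsilon)=O(\log(1/\varepsilon)).$$
Proposition 1(c), with parameters $(1,\varepsilon/4)$, and a union bound over $J$ give $\mathbb P(f(Y)>\bar s)\le\varepsilon/2$.

The distribution function of $f(Y)$ is log-concave by (F1). Interpolating between $0$ and $\bar s$ gives
$$\mathbb P(f(Y)\le\tau)\ge(1-\varepsilon)\Big(\frac{1-\varepsilon/2}{1-\varepsilon}\Big)^{\tau/\bar s}\ge(1-\varepsilon)e^{\tau\varepsilon/(2\bar s)}\ge1-\varepsilon+2\gamma,$$
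where $\gamma=\tau\varepsilon/(8\bar s)$.

The vector with coordinates $Y_i-\tau$ also satisfies (6). Apply Proposition 1 to it with parameters $\tau$ and $\eta=\tau\gamma/8$. Written in terms of $D$, the inequality $G\le1$ is a $(K,q)$-test $\mathcal C$, with $q=q(\tau,\eta)$ and $K=K(\tau,\eta)$. Statement (a) gives
$$\mathbb P(D\notin\mathcal C)\le\varepsilon-2\gamma+\eta\le\varepsilon-\gamma,$$
and (b) gives the second inequality in (14). In this case $\log(1/\eta)=O(\log K_0)=O(\tau^{-2}\log(2/\tau))$, which yields the bounds on $q$ and $K$. □

## 4 An approximation scheme for SLS

We count arithmetic operations and comparisons on real numbers. The only access to the demand distribution is through independent samples.

We first list the subsets of a sample that tests can select. Fix $J$ with $|J|\le K$. For each $i\in J$, fix a threshold $b_i$ equal to $-1$ or to a sampled value of $D_i$. Consider the functions
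$$d\mapsto\sum_{i\in J}\mathbf 1\{d_i>b_i\}P_i(d_i),$$
where each $P_i$ is a polynomial of degree at most $q$. On the sample, the left-hand side of every $(K,q)$-test agrees with a function of this form.

For each scenario, the condition that this function is at most one is linear in its at most $(q+1)K$ coefficients. The resulting hyperplane arrangement has $m^{O(qK)}$ faces, which can be enumerated in $m^{O(qK)}$ operations [5]. Trying all $J$ and all thresholds gives, in $(nm)^{O(qK)}$ operations, a list $\mathcal L$ of subsets of $\Omega$. It contains $\{\omega:D^\omega\in\mathcal C\}$ for every $(K,q)$-test $\mathcal C$.

**Algorithm 1** Approximation scheme for SLS

1. Set $\tau=1/\lceil8/\delta\rceil$, and take $q,K,\gamma$ from Theorem 1.
2. Draw $m=\lceil C_0(n+\tau^{-2})/\gamma^2\rceil$ scenarios, where $C_0$ is a sufficiently large absolute constant. Construct $\mathcal L$.
3. For each $S\in\mathcal L$ with $|\Omega\setminus S|\le(\varepsilon-3\gamma/4)m$, solve LP$(S,\tau\gamma m/4)$ and round the solution by Lemma 3.
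4. Return a rounded plan of least sample cost $\hat c$.

**Theorem 2** *Suppose Assumption 1 holds, and let $0<\varepsilon,\delta\le1/2$. With probability at least $9/10$, Algorithm 1 returns a plan $X$ with*
$$R(X)\le\varepsilon\qquad\text{and}\qquad c(X)\le(1+\delta)\,\mathrm{OPT}.$$
*It uses $O\big((NT+\delta^{-2})(\delta\varepsilon)^{-2}\log^2(1/\varepsilon)\big)$ scenarios and*
$$(NT/\varepsilon)^{\exp(O(\delta^{-4}\log(1/\delta)))}$$
*operations.*

*Proof* Fix a feasible plan $X^*$. Let $\mathcal C$ be its test from Theorem 1. Let $X'$ be the plan obtained from $X^*$ by Lemma 1 with $s=3\tau$. Neither depends on the sample. For large $C_0$, each of the following statements holds with probability at least $29/30$.

(i) For every plan, the fraction of scenarios missed differs from its risk by at most $\gamma/2$.

(ii) The sample frequencies of the two events in (14) exceed their probabilities by at most $\tau\gamma/8$.

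(iii) For every plan $X$, $|\hat c(X)-c(X)|\le\tau c(X^*)$.

For (i), the sets $\{d:d\le X\}$ have VC dimension $n$, so the expected largest error is $O(\sqrt{n/m})$ [20, Theorem 8.3.23]. Markov's inequality applies. Statement (ii) follows from Chebyshev's inequality.

For (iii), let $\Phi_i$ and $\hat\Phi_i$ be the true and empirical distribution functions of $D_i$. By (F2),
$$\mathbb E\sup_a|\hat I_i(a)-I_i(a)|\le\int\mathbb E|\hat\Phi_i-\Phi_i|\le\frac1{\sqrt m}\int\sqrt{\Phi_i(1-\Phi_i)}=O\Big(\frac{\sigma_i}{\sqrt m}\Big).$$
By (4), $\sum_ih_i\sigma_i\le8c(X^*)$. Multiply by $h_i$, sum over the rows, and apply Markov's inequality.

Assume now that (i)–(iii) hold. By Lemma 3, every rounded plan misses at most
$$(\varepsilon-3\gamma/4)m+\gamma m/4=(\varepsilon-\gamma/2)m$$
scenarios. By (i), every rounded plan is feasible.

Consider $S=\{\omega:D^\omega\in\mathcal C\}$. By (14) and (ii), this set is examined in Step 3, and $X'$ misses at most $\tau\gamma m/4$ of its scenarios. The corresponding linear program therefore has value at most $\hat c(X')\le(1+4\tau)c(X^*)$. By Lemma 3 and (iii), the output satisfies
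$$c(X)\le\Big(\frac{1+4\tau}{1-\tau}+\tau\Big)c(X^*)\le(1+7\tau)c(X^*)\le(1+\delta)c(X^*).$$
The algorithm does not depend on $X^*$, so we may let $c(X^*)$ decrease to OPT.

Each linear program has size polynomial in $n$ and $m$, and its constraint matrix has entries $0,\pm1$. It can thus be solved in polynomially many arithmetic operations [19]. The total is $(nm)^{O(qK)}$, and the stated bounds follow from Theorem 1. □

## 5 The capacitated problem

Now impose $x_{jt}\le C_{jt}$, where $0<C_{jt}<\infty$. Let $\kappa=\max_{j,t,u}C_{jt}/C_{ju}$. The constant capacity model of [22] has $\kappa=1$.

**Corollary 1** *Suppose the hypotheses of Theorem 2 hold and the capacitated problem is feasible. With probability at least $9/10$, one can find a plan with $R(X)\le\varepsilon$ and $x_{jt}\le(1+\delta)C_{jt}$ whose cost is at most $1+\delta$ times the capacitated optimum. The operation count of Theorem 2 is multiplied by a polynomial in $\kappa$.*

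*Proof* Let $\Delta_j=\tau\min_tC_{jt}$. Add to $L_j$ the positive multiples of $\Delta_j$, up to the first one exceeding $2\sum_tC_{jt}$. There are $O(T\kappa/\tau)$ of them. Keep only the arcs whose production is at most $(1+5\tau)C_{jt}$, and skip infeasible linear programs in Step 3.

Take $X^*$ feasible for the capacitated problem. Lemma 1 gives $x'_{jt}\le(1+3\tau)C_{jt}$. The rounding in Lemma 2 moves each level of $X'$ by at most $\Delta_j$, so it gives a path in the restricted network. In each period, the paths constructed in Lemma 3 produce no more than some path of the flow. They also lie in the restricted network. The rest of the proof of Theorem 2 is unchanged. □

## 6 Limits of approximation

We use Petrank's gap theorem for bounded three-dimensional matching [16], in the following form. There are constants $B$ and $c_0>0$ for which the following problem is NP-hard. We are given a family of three-element subsets of $[1,3k]$, with each element in at least one and at most $B$ sets. We must distinguish families that contain $k$ disjoint sets from those that contain at most $(1-c_0)k$ disjoint sets. By taking disjoint copies, we may assume that $k$ is large.

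**Theorem 3** *Fix $0<\varepsilon\le1/2$. There is $c_1>0$ such that, given an uncapacitated single-item instance and a number $V$, it is NP-hard to distinguish between these cases:*

- *some plan with risk at most $\varepsilon$ costs at most $V$;*
- *every plan with risk at most $\varepsilon+c_1$ costs more than $(1+\Delta)V$.*

*This holds in each of the following settings.*

*(a) $\Delta=c_1/\log T$, and demand is an affine image of independent truncated normal variables. In particular, Assumption 1 holds.*

*(b) $\Delta=c_1$, demand is an affine image of independent truncated Pareto variables, and $X\mapsto\mathbb P(D\le X)$ is log-concave. In particular, the feasible set is convex.*

*Proof* In (a), let $Z$ be standard normal. In (b), let $\mathbb P(Z>u)=u^{-3}$ for $u\ge1$. In both cases $g(u)=-\log\mathbb P(Z\le u)$ is convex and decreasing. Put $H(u)=g(u)/|g'(u)|$. As $u\to\infty$, we have $H(u)\sim1/u$ in (a) and $H(u)\sim u/3$ in (b).

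Choose a constant $0<\theta<\varepsilon/4$ so small that
$$\rho=-\log(1-\varepsilon+\theta),\qquad\rho'=-\log(1-\varepsilon-2\theta)$$
satisfy $\rho'/\rho\le1+c_0/12$. Define $u^*$ by $kg(u^*)=\rho$. Then $u^*=\Theta(\sqrt{\log k})$ in (a) and $u^*=\Theta(k^{1/3})$ in (b). Choose an integer $M$ with
$$u^*\le M=O(u^*),\qquad Bk\,\mathbb P(|Z|>M/2)\le\theta .$$

*The instance.* For each set $S$ of the family, take an independent copy $Z_S$ of $Z$. Condition on $|Z_S|\le M/2$ for all $S$. There are at most $Bk$ sets, so this event has probability at least $1-\theta$.

For each element $e$, list the sets containing it as $S(e,1),\dots,S(e,B)$, with repetitions if necessary. The periods are the pairs $(e,l)$ with $e\in[1,3k]$ and $l\in[0,B]$, in lexicographic order, followed by $(3k+1,0)$. Thus $T=\Theta(k)$. With $b_e=(e-1)(B+1)M$, the cumulative demands are
$$D_{(e,0)}=b_e,\qquad D_{(e,l)}=b_e+lM+Z_{S(e,l)}\quad(l\ge1).$$
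They are nondecreasing.

The function $\mathbb P(D\le X)$ is the indicator of a convex set times a product over $S$. Each factor is the distribution function of the truncated $Z_S$, evaluated at a minimum of affine functions of $X$. It is therefore log-concave in both settings.

Unit production costs are zero. The holding cost is one in periods $(e,0)$ with $e\le3k$, and zero elsewhere. The setup cost is zero in $(e,0)$, is $6k(B+1)M$ in $(e,1)$, and is $(B+1-l)M$ in $(e,l)$ for $l\ge2$. Let $V=3k(BM+u^*)$.

*Suppose there are $k$ disjoint sets.* For each $e$, choose $l$ so that $S(e,l)$ is one of them. Produce up to $b_e+lM+u^*$ in period $(e,0)$. If $l<B$, produce up to $b_{e+1}$ in period $(e,l+1)$. In the last period, produce up to $b_{3k+1}$.

Each element contributes $BM+u^*$, so the plan costs $V$. It fails only if $Z_S>u^*$ for one of the $k$ chosen sets. Its risk is therefore at most $(\varepsilon-\theta)/(1-\theta)\le\varepsilon$.

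*Suppose there are at most $(1-c_0)k$ disjoint sets.* Let $X$ have risk at most $\varepsilon+\theta$. A setup in a period $(e,1)$ costs at least $2V$, so assume there is none. Let $l(e)\in[1,B]$ be the largest $l$ with $X_{(e,l)}=X_{(e,0)}$, and put
$$u_e=X_{(e,0)}-b_e-l(e)M.$$
The periods of element $e$ cost at least $BM+u_e$.

Assign $e$ to $S(e,l(e))$. For each set that is used, let $n_S\in[1,3]$ be the number of elements assigned to it, and let $u_S$ be their least $u_e$. Covering demand requires $Z_S\le u_S$ for all these sets. Before conditioning, this event has probability at least $(1-\varepsilon-\theta)(1-\theta)\ge e^{-\rho'}$. Hence $\sum_Sg(u_S)\le\rho'$.

Let $\lambda=3/|g'(u^*)|$ and $\psi_s=\min_u\{u+\lambda g(u)/s\}$. Then $\psi_3=u^*+H(u^*)$. The minimizer $\tilde u$ for $s=2$ satisfies $|g'(\tilde u)|=\frac23|g'(u^*)|$, so $\tilde u>u^*$. In (a), also $\tilde u<u^*+1$ for large $k$. In both settings it follows that $H(\tilde u)\ge H(u^*)/2$ for large $k$. Thus
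$$\psi_1\ge\psi_2\ge\psi_3+\frac{\lambda g(\tilde u)}6=\psi_3+\frac{H(\tilde u)}3\ge\psi_3+\frac{H(u^*)}6 .$$

The sets with $n_S=3$ are disjoint, so at least $3c_0k$ elements are assigned to other sets. Using $\lambda\rho=3kH(u^*)$, we obtain
$$\begin{aligned}
\sum_eu_e&\ge\sum_Sn_S\psi_{n_S}-\lambda\rho'\\
&\ge3ku^*+\frac{c_0}2kH(u^*)-3kH(u^*)\Big(\frac{\rho'}\rho-1\Big)\\
&\ge3ku^*+\frac{c_0}4kH(u^*).
\end{aligned}$$
Since $V=O(ku^*)$, the relative gap is $\Omega(H(u^*)/u^*)$. This is $\Omega(1/\log T)$ in (a) and $\Omega(1)$ in (b). Finally, round $V$ up to a rational number within half the gap, and take $c_1\le\theta$ small enough. □

**Remark 1** Part (a) excludes a fully polynomial scheme on a Turing machine unless P = NP, or NP ⊆ BPP for randomized schemes. Moreover, a scheme with running time $T^{\exp(o(1/\delta))}$, used with $\delta=c_1/\log T$, would solve an NP-hard problem in time $\exp(T^{o(1)})$. This contradicts the exponential time hypothesis, in its randomized form for randomized schemes.

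## 7 Conclusions

Under log-concave demand, uncapacitated SLS can be approximated to any fixed accuracy in polynomial time while keeping any service level of at least one half. Theorem 3(b) shows that convexity of the chance constraint does not explain this. The proof uses the further consequence of log-concavity in Theorem 1: after a small increase in safety stock, boundedly many cumulative demands account for nearly all the remaining risk.

It remains open whether the exponent of $NT$ can be made independent of $\delta$. Our results also do not cover discrete demand distributions, capacities that must be respected exactly, or capacities shared among items. The proof of Theorem 1 uses no lot-sizing structure, so it may help with other mixed-integer programs that have a log-concave right-hand side.
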